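\documentclass[aps,pra,amsmath,amssymb,reprint,10pt]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,enumerate,times,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}
\title{Exact reversible catalysis in infinite dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
I determine when one density operator on a separable Hilbert space can be turned exactly into another by a unitary on the system and a catalyst. The catalyst is any density operator, possibly of infinite dimension and entropy, and its reduced state must be restored exactly. If the initial state has finite von~Neumann entropy, the transition is possible if and only if the entropy strictly increases or the non-zero spectrum is unchanged. This removes the restrictions on dimension and rank from Wilming's solution of the catalytic entropy conjecture. It also answers, negatively, his question whether an infinite catalyst can connect different spectra of equal finite entropy. The same criterion holds for permutations of countable sample spaces. If the initial entropy is infinite, entropy no longer decides, and I give a necessary and sufficient condition for the quantum problem in terms of metric-preserving functions. In this regime majorization does not imply a catalytic transition, and unitaries achieve transitions that permutations cannot.
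\end{abstract}
\maketitle

A closed quantum system keeps its spectrum forever. Much more can happen if it interacts with a \emph{catalyst}, an auxiliary system that has to be handed back in the state in which it was borrowed \cite{Jonathan1999,Review}. If the catalyst may remain correlated with the system, the possible transitions are often governed by a single entropic quantity \cite{Mueller2018,Shiraishi2021}. Boes \emph{et al.}\ \cite{Boes2019} conjectured that this is so even for unitary dynamics without any supply of randomness. Wilming proved their conjecture, first with an arbitrarily small error on the system \cite{Wilming2021} and then exactly \cite{Wilming2022}. The exact result says that, for finite-dimensional states with different spectra, a finite-dimensional catalyst exists if and only if the entropy strictly increases and the rank does not decrease. Related work concerns the size of the catalyst \cite{Boes2022,Lipka2024}, the connection to asymptotic rates \cite{Ao2026}, and approximate transitions between infinite-dimensional states under a majorization hypothesis \cite{Luo2021}.

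The theorems of Refs.~\cite{Wilming2021,Wilming2022} do not apply to a harmonic oscillator, whether it is the system or the catalyst, and their proofs break down in both directions. Necessity is shown by cancelling the entropy of the catalyst, which may now be infinite. Sufficiency rests on continuity of entropy and, in the exact case, on the target being an interior point of state space. Neither is available in infinite dimensions. Even for a finite system, Ref.~\cite{Wilming2022} leaves open whether an infinite-dimensional catalyst allows exact transitions at constant entropy.

This paper classifies the exact transitions between all density operators. For finite initial entropy the answer is simpler than with finite catalysts. For infinite initial entropy a new family of constraints appears. The catalysts constructed here contain a queue of unbounded length and are in general infinite-dimensional.

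\emph{Setting and main result.} All Hilbert spaces are separable, a state is a density operator, and logarithms have base two. We write $H(\rho)=-\Tr[\rho\log\rho]\in[0,\infty]$. The non-zero eigenvalues of $\rho$ and $\rho'$ are $p_1\geq p_2\geq\cdots$ and $p'_1\geq p'_2\geq\cdots$, and finite lists are continued by zeros.

\begin{definition}[Exact catalytic transition]
For states $\rho,\rho'$ of a system $S$ we write $\rho\to\rho'$ if there are a state $\sigma$ of a system $C$ and a unitary $U$ on $SC$ such that $\tau=U(\rho\otimes\sigma)U^\dagger$ satisfies
\begin{align}
\Tr_C[\tau]=\rho',\qquad \Tr_S[\tau]=\sigma .
\end{align}
\end{definition}

To compare infinite entropies, put $\ell(x)=\lfloor\log x\rfloor$. From $p_x\leq 1/x$, and from Gibbs' inequality with the distribution $2^{-2\ell(x)-1}$, we get
\begin{align}\label{eq:Hell}
\sum_x p_x\ell(x)\leq H(\rho)\leq 1+2\sum_x p_x\ell(x).
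\end{align}
Call a triple $(a,b,c)$ of non-negative integers a \emph{triangle} if $|b-c|\leq a\leq b+c$. Let $\Phi$ be the set of bounded functions $\varphi:\mathbb N_0\to[0,\infty)$ with $\varphi(k)\leq k$ and
\begin{align}
\varphi(a)\leq\varphi(b)+\varphi(c)\quad\text{for every triangle }(a,b,c).
\end{align}
These are discrete, normalized versions of the metric-preserving functions \cite{Corazza1999}. They are $1$-Lipschitz but need not be monotone. We define
\begin{align}
L_\varphi(\rho):=\sum_x p_x\,\varphi(\ell(x)).
\end{align}
Since $k\mapsto\min(k,B)$ lies in $\Phi$ for every $B\geq0$, Eq.~\eqref{eq:Hell} shows that $H(\rho)=\infty$ if and only if $\sup_{\varphi}L_\varphi(\rho)=\infty$.

\begin{theorem}[Classification of exact catalytic transitions]\label{thm:main}
Let $\rho$ and $\rho'$ be states of $S$.
\begin{enumerate}[a)]
\item If $H(\rho)<\infty$, then $\rho\to\rho'$ if and only if either $H(\rho')>H(\rho)$ or the two states have the same non-zero eigenvalues, counted with multiplicity.
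\item If $H(\rho)=\infty$, then $\rho\to\rho'$ if and only if for every $\epsilon\in(0,1)$ there is a finite $\kappa_\epsilon$ such that
\begin{align}\label{eq:crit}
(1-\epsilon)L_\varphi(\rho)\leq L_\varphi(\rho')+\kappa_\epsilon\quad\text{for all }\varphi\in\Phi .
\end{align}
\end{enumerate}
\end{theorem}

We discuss some consequences first and give the proof afterwards.

\emph{Comparison with finite dimensions.} Part a) is new also for finite-dimensional $S$. Unlike a finite catalyst, an infinite one can lower the rank of a state. But no catalyst can lower the entropy, or change the spectrum at constant entropy. This settles the second open problem of Ref.~\cite{Wilming2022}. It matters here that the catalyst has a density operator, since shifting a two-sided chain $\cdots\rho'\rho'\rho\,\rho\cdots$ through $S$ would realize any transition (compare Ref.~\cite{Chiribella2015}).

For infinite-dimensional $S$, only the exact problem can single out entropy. Every state is a trace-norm limit of states of infinite entropy. By part a), every state can therefore be reached \emph{approximately} from every state of finite entropy.

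Condition \eqref{eq:crit} is easy to evaluate when the two spectra have comparable tails.

\begin{corollary}\label{cor:tails}
Let $H(\rho)=\infty$ and suppose $p'_x/p_x\to c\in[0,\infty]$. Then $\rho\to\rho'$ if and only if $c\geq1$.
\end{corollary}
\begin{proof}
The terms $x\leq N$ contribute at most $\log N$ to $L_\varphi$. This gives \eqref{eq:crit} for $c\geq1$. For $c<c'<1$ it gives $L_\varphi(\rho')\leq c'L_\varphi(\rho)+O(1)$ uniformly in $\varphi$. As $L_\varphi(\rho)$ is unbounded, \eqref{eq:crit} then fails.
\end{proof}

In particular, different spectra of infinite entropy can be converted into each other in both directions, which never happens at finite entropy. On the other hand, Appendix~\ref{app:examples} shows that $\rho\to\rho'$ can fail although $\rho$ majorizes $\rho'$.

\emph{Work extraction with unbounded Hamiltonians.} The application to Gibbs states in Ref.~\cite{Wilming2021} now extends to oscillators. Let $S$ be infinite-dimensional, with a Hamiltonian $\mathsf H$ that has a unique ground state and Gibbs states $\omega_\beta$ for all $\beta>0$. As $\beta$ grows, $H(\omega_\beta)$ decreases continuously from $\infty$ to $0$. A state $\rho$ of finite energy has finite entropy, so $H(\rho)=H(\omega_{\beta(\rho)})$ for a unique $\beta(\rho)\in(0,\infty]$.

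\begin{corollary}
Under these assumptions,
\begin{align}
\inf_{\rho':\,\rho\to\rho'}\Tr[\rho'\mathsf H]=\Tr[\omega_{\beta(\rho)}\mathsf H].
\end{align}
\end{corollary}
\begin{proof}
Reachable states have entropy at least $H(\rho)$, so the Gibbs variational principle gives the lower bound. Every $\omega_\beta$ with $\beta<\beta(\rho)$ is reachable.
\end{proof}

\emph{Proof of Theorem~\ref{thm:main}.} We begin with necessity in a). Write $u_\pm=\max(\pm u,0)$. The following standard fact replaces the cancellation of $H(\sigma)$.

\begin{lemma}[Balance]\label{lem:balance}
Let $Z,Z'$ be finite non-negative random variables with the same law. If $(Z'-Z)_-$ is integrable, then $Z'-Z$ is integrable and has mean zero.
\end{lemma}
\begin{proof}
Integrate the identity $\Prob(Z\leq t<Z')=\Prob(Z'\leq t<Z)$ over $t\geq0$.
\end{proof}

Suppose $\rho\to\rho'$. If $H(\rho')=\infty$ there is nothing to show, so let both entropies be finite. Let $q_c$ be the eigenvalues of $\sigma$. As in the two-point measurement scheme \cite{Esposito2009}, draw $(x,c,y,c')$ with probability $p_xq_c|\langle y,c'|U|x,c\rangle|^2$. Here $x$ and $y$ label eigenvectors of $\rho$ and $\rho'$, and $c,c'$ label those of $\sigma$. Then $y$ has law $p'$ and $c'$ has law $q$. Put
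\begin{align}\label{eq:surprisals}
F&=-\log p_x,& Z&=-\log q_c,\nonumber\\
G&=-\log p'_y,& Z'&=-\log q_{c'},
\end{align}
and $\Sigma=G+Z'-F-Z$. Unitarity gives $\E\,2^{-\Sigma}\leq1$, and hence $\E\,\Sigma_-\leq1$. Since $Z'-Z\geq-\Sigma_--G$, Lemma~\ref{lem:balance} yields
\begin{align}
\E\,\Sigma=H(\rho')-H(\rho).
\end{align}
By Jensen's inequality $\E\,\Sigma\geq0$, with equality only if $\Sigma=0$ almost surely. In that case each $U\ket{x,c}$ with $p_xq_c>0$ is an eigenvector of $\rho'\otimes\sigma$ with eigenvalue $p_xq_c$. These eigenvalues sum to one, so $\tau=\rho'\otimes\sigma$. It follows that $\Tr[\rho^k]=\Tr[(\rho')^k]$ for all $k\geq1$, and the non-zero spectra agree.

For sufficiency it is enough to find an \emph{isometry} from $\supp\rho\otimes\mc H_C$ into $\mc H_S\otimes\mc H_C$ that gives the right marginals. Indeed, add to $\mc H_C$ an infinite-dimensional summand on which $\sigma$ vanishes. Domain and range then both have infinite-dimensional complements, so the isometry extends to a unitary. This already covers equal non-zero spectra.

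The remaining cases rest on two lemmas. The first adapts the clock construction of Refs.~\cite{Duan2005,Shiraishi2021,Wilming2021}. The point of this version is that an operator \emph{inequality} suffices for an exact transition.

\begin{lemma}[From blocks to single copies]\label{lem:block}
Let $n'<n$, let $\sigma_E$ be a state of a system $E$, and let $V:(\supp\rho)^{\otimes n}\otimes\mc H_E\to\mc H_S^{\otimes n'}\otimes\mc H_E$ be an isometry. Suppose that $\chi=V(\rho^{\otimes n}\otimes\sigma_E)V^\dagger$ has marginal $\sigma_E$ on $E$, and that its marginals on the $n'$ outputs satisfy
\begin{align}
\gamma:=\chi_1+\dots+\chi_{n'}\leq n\rho' .
\end{align}
Then $\rho\to\rho'$.
\end{lemma}
\begin{proof}
Diagonalize the state $(n\rho'-\gamma)/(n-n')=\sum_i w_i\proj i$ and add a register in this state to $E$. Controlled on its value $i$, let $V$ prepare $n-n'$ further outputs in the state $\ket i$. The enlarged $E$ keeps its state. We may therefore assume that there are $n$ outputs and that $\gamma=n\rho'$.

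As catalyst take the direct sum
\begin{align}
\sigma=\frac1n\bigoplus_{k=1}^n\rho^{\otimes(k-1)}\otimes\chi_{1,\dots,n-k,E},
\end{align}
with the copies of $\rho$ restricted to their support. In sector $k<n$, store the incoming system, release output number $n-k$ into $S$, and move to sector $k+1$. In sector $n$, store the incoming system, apply $V$, release output number $n$, and move to sector $1$. This is an isometry, because distinct sectors go to distinct sectors. After tracing out $S$, each summand of $\sigma$ has become the next one. The state of $S$ is $\frac1n\sum_k\chi_k=\rho'$.
\end{proof}

We obtain $V$ from a classical device. Let $\mu$ be a strictly positive distribution on a countable set. An \emph{encoder} for $\mu$ has a countable alphabet $\mc A$ and a countable set of memory states. On input $x$ and memory $d$, it writes a finite, possibly empty word $w$ over $\mc A$ and moves to memory $d'$, with probability $P(w,d'|x,d)$. A \emph{run} is a finite sequence of consecutive steps of positive probability. We call the encoder \emph{$m$-admissible}, for an integer $m$, if the following hold.
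\begin{enumerate}[({E}1)]
\item In a step of positive probability, $(w,d')$ determines $(x,d)$.
\item Under independent inputs of law $\mu$, the memory is an irreducible, positive recurrent Markov chain, and the stationary mean of the length $|w|$ is less than $m-1$.
\item The words of two runs with the same initial memory, the same inputs and the same word lengths never differ in exactly one letter in total.
\end{enumerate}
Let $f(a)$ be the stationary mean number of letters $a$ in $w$. Let $\mc K$ be the Hilbert space whose basis is $\mc A$ together with a separator $\#$ and a blank $\square$.

\begin{lemma}[Queue]\label{lem:queue}
Given an $m$-admissible encoder, there are a system $E$, a state $\sigma_E$, and an isometry $V$ from the input and $E$ to $\mc K^{\otimes m}\otimes\mc H_E$ with the following properties. On input $\sum_x\mu_x\proj x$ the marginal $\sigma_E$ is preserved. The $m$ output marginals are diagonal, and their sum has entry $f(a)$ at each $a\in\mc A$. For a deterministic encoder, $\sigma_E$ is diagonal and $V$ maps basis vectors to basis vectors.
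\end{lemma}
\begin{proof}
Extend the memory to $e=(d,b)$, where the queue $b$ is a word over $\mc A\cup\{\#\}$ that is empty or ends in $\#$. In one step, form $b\,w\,\#$ and release its first $m$ letters as the output $z$, padded with blanks if there are too few. The rest is the new queue $b'$. From $z$ and $b'$ we recover $b\,w\,\#$, and from it $b$ and $w$. By (E1), $(z,e')$ determines $(x,e)$.

A stationary law for $e$ comes from Loynes' construction \cite{Loynes1962}. Take the two-sided stationary process of the encoder, which is ergodic. The variables $\xi_t=|w_t|+1-m$ have negative mean, so
\begin{align}
n_t=\sup_{s\leq t}\sum_{s\leq u<t}\xi_u
\end{align}
is almost surely finite. It satisfies $n_{t+1}=(n_t+\xi_t)_+$. Let $b_t$ be the last $n_t$ letters of $\cdots w_{t-2}\#w_{t-1}\#$. Then $b_t$ depends only on the past and follows the update rule. So $(d_t,b_t)$ is a stationary version of the extended chain; call its law $q$. Lemma~\ref{lem:balance}, applied to the numbers of letters $a$ in $b_t$ and $b_{t+1}$, shows that $z$ contains on average $f(a)$ of them.

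Now define
\begin{align}
V\ket{x,e}=\sum_{z,e'}\sqrt{P(z,e'|x,e)}\,\ket{z,e'} .
\end{align}
These unit vectors have disjoint supports, so $V$ is an isometry. Start from $\sigma_0=\sum_eq_e\proj e$ and apply $V$ to $t$ fresh inputs in turn. The joint state of all outputs and $E$ is a mixture, over $e_0$ and the inputs, of superpositions of runs. Distinct runs give distinct basis vectors, so the diagonal of this state is the classical law.

An off-diagonal entry in the marginal of one output letter requires two runs with the same $e_0$, inputs and $e_t$, whose outputs $z_1\cdots z_t$ differ in exactly that letter. Deleting the blanks from the output and appending $b_t$ gives $b_0w_1\#\cdots w_t\#$. The two outputs thus contain equally many separators, which must then be in the same places. A position of $z_s$ is blank exactly if all separators of $b_0w_1\#\cdots w_s\#$ were released before it, so the blanks are in the same places too. The words of the two runs therefore have equal lengths and differ in exactly one letter, contradicting (E3).

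So the state $\sigma_t$ of $E$ after $t$ steps has diagonal $q$, and it produces the required output marginals in the next step. The same holds for the averages $\frac1T\sum_{t<T}\sigma_t$. The states with diagonal $q$ form a trace-norm compact set, as they are uniformly approximated by their compressions to finitely many basis vectors. Any limit point $\sigma_E$ of the averages is preserved and produces the same output marginals. In the deterministic case $\sigma_t=\sigma_0$ for all $t$.
\end{proof}

We can now prove sufficiency in a). Let $H(\rho)<H(\rho')\leq\infty$. For an integer $s$ put $s_y=\lfloor sp'_y\rfloor$ and $h=\sum_ys_y\leq s$. Let $T$ be the finite set of strings of length $h$ in which each $y$ occurs $s_y$ times. By dominated convergence $h/s\to1$ as $s\to\infty$. Merging all $y>N$ into one symbol and using Stirling's formula gives
\begin{align}
\liminf_{s\to\infty}\frac{\log|T|}{s}\geq H\Big(p'_1,\dots,p'_N,\sum_{y>N}p'_y\Big).
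\end{align}
The right side tends to $H(\rho')$ as $N\to\infty$. We can thus fix $s$ with $\log(|T|-2)>sH(\rho)$ and identify $T$ with $\mc A\cup\{\#,\square\}$. The eigenvectors $\ket y$ of $\rho'$ then embed $\mc K$ into $\mc H_S^{\otimes h}$.

Let $n=ms+1$ and let $\mu$ be the non-zero spectrum of $\rho^{\otimes n}$. A Shannon code for $\mu$ over $\mc A$ is injective and has mean length at most $nH(\rho)/\log|\mc A|+1$ \cite{Cover2006}. For large $m$ this is below $m-1$, so the code is a deterministic $m$-admissible encoder with a single memory state. Lemma~\ref{lem:queue} gives an isometry with $mh<n$ output copies of $S$. All strings in $T$ have the same composition, so
\begin{align}
\gamma=m\sum_ys_y\proj y\leq n\rho' .
\end{align}
Lemma~\ref{lem:block} now gives $\rho\to\rho'$, which proves part a).

Part b) is proven in Appendices~\ref{app:nec} and \ref{app:suf}. Necessity follows from an approximate subadditivity of $L_\varphi$. The triangles in the definition of $\Phi$ play the same role there as in the Araki--Lieb inequality \cite{Araki1970}. For sufficiency, we label eigenvectors by elements of a group and encode each input as a random word whose product is that input. The group law then gives (E3), and convex duality turns \eqref{eq:crit} into the required bound on the letter frequencies.

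\emph{The classical case.} Let $p,p'$ be distributions on a countable set $S$. Write $p\to p'$ if there are a distribution $q$ on a countable set $C$ and a permutation of $S\times C$ that carries $p\otimes q$ to a distribution with marginals $p'$ and $q$.

\begin{theorem}\label{thm:classical}
Let the Shannon entropy $H(p)$ be finite. Then $p\to p'$ if and only if either $H(p')>H(p)$ or the non-zero entries of $p$ and $p'$ agree up to order.
\end{theorem}

Necessity is a special case of Theorem~\ref{thm:main}, since permutations are unitaries. In the proof of sufficiency in a), all states are diagonal and all isometries are injections of basis vectors. Such an injection extends to a permutation once infinitely many points of probability zero are added to $C$. This proves Theorem~\ref{thm:classical}. The classical analogue of part b) is false, as shown in Appendix~\ref{app:examples}.

\emph{Conclusion and open problems.} Starting from a state of finite entropy, an exact change of the non-zero spectrum is possible precisely when it produces entropy. At infinite entropy the functionals $L_\varphi$ take over. Two questions remain. The first is to classify transitions by permutations at infinite entropy. The second is to decide when the catalyst for an infinite-dimensional system can be chosen with finite entropy, or even with finite dimension.

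\appendix

\section{Necessity at infinite entropy}\label{app:nec}

Put $R(u)=10+3\log(2+u)$. For each $\delta>0$, the difference $R(u)-\delta u$ is bounded above on $u\geq0$. The logarithmic error term below is in the spirit of the bound of Alon and Orlitsky for one-to-one codes \cite{Alon1994}.

\begin{lemma}[Approximate triangle inequality]\label{lem:triangle}
Measure each part of a tripartite pure state in an eigenbasis of its marginal, numbered by decreasing eigenvalue. Let $I,J,K$ be the values of $\ell$ at the three outcomes, in any order. For all $b\in\mathbb N_0$, $t\geq0$ and $\varphi\in\Phi$,
\begin{align}
\Prob\big(J\leq b,\ |I-K|\geq b+t\big)&\leq2^{4-t},\label{eq:tail}\\
\E\big(\varphi(I)-\varphi(J)-\varphi(K)\big)_+&\leq R\big(\E\varphi(J)\big).\label{eq:defect}
\end{align}
\end{lemma}
\begin{proof}
Let $\lambda_1\geq\lambda_2\geq\cdots$ be the spectrum of the marginal $\rho_I$ that belongs to $I$. Fixing the other two outcomes leaves an unnormalized vector $v$ with $\proj v\leq\rho_I$. Its squared norm on the subspace $I=i$ is therefore at most $\lambda_{2^i}$. At most $2^{i-t+2}$ pairs of outcomes have $J\leq b$ and $K\leq i-b-t$. Monotonicity gives $\sum_i2^i\lambda_{2^i}\leq2$, so $\Prob(J\leq b,\,I-K\geq b+t)\leq2^{3-t}$. Exchanging $I$ and $K$ gives \eqref{eq:tail}.

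For $m\in\mathbb N_0$ let $b_m=\sup\{b:\varphi(b)\leq m\}\leq\infty$. We claim that $|i-k|\leq b_m+t$ implies
\begin{align}\label{eq:alt}
\varphi(i)\leq\varphi(k)+m+t\quad\text{or}\quad\varphi(i),\varphi(k)\leq2m .
\end{align}
If $b_m\leq i+k$, moving $i$ towards $k$ by at most $t$ produces a triangle $(i',k,b_m)$, and the first alternative holds. Otherwise some $b>i+k$ has $\varphi(b)\leq m$, and the triangles $(i,b,b)$ and $(k,b,b)$ give the second.

Let $\Delta$ be the positive part in \eqref{eq:defect}. Put $M=\lceil\varphi(J)\rceil$ and $M'=\lceil\varphi(K)\rceil$, so that $J\leq b_M$ and $K\leq b_{M'}$. Suppose that $|I-K|\leq b_M+t$ and, in case $M'\leq2M$, also $|I-J|\leq b_{M'}+t$. Applying \eqref{eq:alt} to $(I,K,M)$, either $\Delta\leq t+1$, or $\varphi(I)\leq2M$ and $M'\leq2M$. In the latter case apply \eqref{eq:alt} to $(I,J,M')$. Either $\Delta\leq t+1$, or $\varphi(I)\leq2M'$ and hence $\varphi(I)\leq M+M'$. In all cases $\Delta\leq t+2$.

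Using \eqref{eq:tail} once for $M=m$ and once for each value $M'\leq2m$, we obtain
\begin{align}
\Prob(M=m,\ \Delta>t+2)\leq(2m+2)\,2^{4-t}.
\end{align}
Take $t=3\log(m+1)+u$ with $u\geq0$ and sum over $m$. This gives $\Prob(\Delta>2+3\log(M+1)+u)\leq2^{6-u}$. Integrating over $u$ and using Jensen's inequality proves \eqref{eq:defect}.
\end{proof}

Applied to a purification of a bipartite state $\omega$, the lemma gives
\begin{align}\label{eq:subadd}
L_\varphi(\omega)\leq L_\varphi(\omega_1)+L_\varphi(\omega_2)+R\big(L_\varphi(\omega_1)\big).
\end{align}
Now suppose $\rho\to\rho'$, and write $L=L_\varphi(\rho)$ and $L'=L_\varphi(\rho')$. All such quantities are finite because $\varphi$ is bounded. Since $\tau$ has the spectrum of $\rho\otimes\sigma$, Eq.~\eqref{eq:subadd} gives
\begin{align}\label{eq:upper}
L_\varphi(\rho\otimes\sigma)-L_\varphi(\sigma)\leq L'+R(L').
\end{align}

For a lower bound, purify $\rho\otimes\sigma$. Let $I,J,K$ belong to the purifying system, $S$ and $C$, respectively. Then $J$ and $K$ are independent, and the left side of \eqref{eq:upper} is $\E[\varphi(I)-\varphi(K)]$. Given $\delta>0$, choose $b$ with $\Prob(K>b)\leq\delta$. This choice does not depend on $\varphi$.

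On the event $K\leq b$ we have $\varphi(I)-\varphi(K)\geq\varphi(J)-|I-J|-b$, and \eqref{eq:tail} gives $\E[\,|I-J|;K\leq b]\leq b+6$. On the event $K>b$ we have $\varphi(I)-\varphi(K)\geq-\varphi(J)-\Delta'$, where $\Delta'=(\varphi(K)-\varphi(J)-\varphi(I))_+$ has mean at most $R(L)$. Together with \eqref{eq:upper},
\begin{align}
(1-2\delta)L-R(L)-2b-6\leq L'+R(L').
\end{align}
Hence $(1-3\delta)L-(1+\delta)L'$ is bounded above uniformly in $\varphi$. As $\delta$ is arbitrary, \eqref{eq:crit} follows.

\section{The catalyst at infinite entropy}\label{app:suf}

Assume $H(\rho)=\infty$ and \eqref{eq:crit}. Then $\sum_yp'_y\ell(y)=\infty$, so both states have infinite rank. Fix $n$ with $np'_7\geq2$. Let $\mu_1\geq\mu_2\geq\cdots$ be the non-zero spectrum of $\rho^{\otimes n}$, and put $\nu_y=np'_y$.

We will construct a $2$-admissible encoder for $\mu$. Its alphabet consists of five special letters and the integers $y\geq8$, and it satisfies
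\begin{align}\label{eq:goal}
f(y)\leq\nu_y\quad\text{for all }y\geq8 .
\end{align}
This suffices. Identify the special letters, $\#$ and $\square$ with the first seven eigenvectors of $\rho'$, and each letter $y$ with the $y$-th eigenvector. The sum $\gamma$ of the two output marginals in Lemma~\ref{lem:queue} is diagonal and has trace $2\leq\nu_7$. Thus $\gamma\leq n\rho'$, and Lemma~\ref{lem:block} applies.

\subsection{Length functions on a group}

Let $\Gamma=\langle\alpha,\beta\mid\alpha^3=\beta^3=1\rangle$. Each $g\in\Gamma$ is a unique reduced word in the four generators $\alpha^{\pm1},\beta^{\pm1}$, in which the two factors alternate. Let $|g|$ be its length.

For $x\geq4$ let $\xi_0,\dots,\xi_{\ell(x)-1}$ be the binary digits of $x$, lowest first and without the leading one. Let $g_x$ be the reduced word of length $\ell(x)-1$ in which $\xi_0$ selects the first factor and $\xi_i$ selects the $i$-th exponent. This is a bijection from $\{4,5,\dots\}$ onto $\Gamma\setminus\{1\}$. Put $g_1=g_2=g_3=1$.

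A \emph{length function} is a map $\Lambda:\Gamma\to[0,\infty)$ with $\Lambda(g)\leq|g|$ and $\Lambda(gh)\leq\Lambda(g)+\Lambda(h)$. It satisfies $|\Lambda(gh)-\Lambda(g)|\leq|h|$.

\begin{lemma}\label{lem:radial}
For every bounded length function $\Lambda$ there is a $\varphi\in\Phi$ such that every non-increasing distribution $p$ on $\mathbb N$ obeys
\begin{align}
\Big|\sum_xp_x\Lambda(g_x)-\sum_xp_x\varphi(\ell(x))\Big|\leq6 .
\end{align}
\end{lemma}
\begin{proof}
Let $\psi(k)$ be the average of $\Lambda$ over the elements of length $k$. Prefixes and suffixes of a uniform reduced word are uniform. Hence $\psi(0)=0$, the function $\psi$ is $1$-Lipschitz, and $\psi(b+c)\leq\psi(b)+\psi(c)$.

Let $(a,b,c)$ be a triangle with odd perimeter. Draw a uniform generator $s$. Draw reduced words $u,v,w$ of lengths $\frac{a+b-c-1}2$, $\frac{b+c-a-1}2$, $\frac{a+c-b-1}2$ with independent uniform exponents, such that the last letter of $u$ and the first letters of $v$ and $w$ lie in the factor not containing $s$. In the identity
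\begin{align}
(usv)(v^{-1}sw)=us^{-1}w
\end{align}
the three words are reduced and uniform, of lengths $b$, $c$ and $a$. So $\psi(a)\leq\psi(b)+\psi(c)$. If the perimeter is even and $a<b+c$, we use the triangle $(a+1,b,c)$ instead. Thus $\psi(a)\leq\psi(b)+\psi(c)+1$ for every triangle.

Set $\varphi(k)=\min(k,\psi(k)+1)$, which is $1$-Lipschitz and lies between $\psi$ and $\psi+1$. If $\varphi(b)=b$ or $\varphi(c)=c$, the inequality $\varphi(a)\leq\varphi(b)+\varphi(c)$ follows from the Lipschitz property. Otherwise it follows from the bound on $\psi$. So $\varphi\in\Phi$.

By convexity we may take $p$ uniform on $\{1,\dots,N\}$. Let $k=\ell(N)$. For $j<k$, the average of $\Lambda(g_x)$ over $\ell(x)=j$ is $\psi((j-1)_+)$, which is within $1$ of $\psi(j)$. The set $\{2^k,\dots,N\}$ splits into intervals of distinct lengths $2^i$ with $i\leq k$. On such an interval the lowest $i$ digits of $x$ are uniform, so $g_x$ is a uniform word of length $(i-1)_+$ followed by at most $k-i$ letters. The average of $\Lambda(g_x)$ there is within $2(k-i)+1$ of $\psi(k)$, and the interval has probability at most $2^{i-k}$. The total error with respect to $\psi$ is at most $1+\sum_{u\geq0}2u\,2^{-u}=5$. Passing to $\varphi$ adds at most $1$.
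\end{proof}

Iterating \eqref{eq:subadd} gives $L_\varphi(\rho^{\otimes n})\leq nL_\varphi(\rho)+nR(L_\varphi(\rho))$. Combine this with \eqref{eq:crit} and Lemma~\ref{lem:radial}. For each $\epsilon\in(0,1)$ we obtain a finite $\kappa\geq0$ such that all bounded length functions satisfy
\begin{align}\label{eq:dual}
(1-\epsilon)\sum_x\mu_x\Lambda(g_x)\leq\sum_y\nu_y\Lambda(g_y)+\kappa .
\end{align}

\subsection{Spelling the inputs}

We use words whose letters are the four generators (\emph{light} letters) and the positive integers (\emph{heavy} letters). The heavy letter $y$ stands for $g_y$. A word \emph{spells} $x$ if its product is $g_x$.

A \emph{plan} $\Pi$ assigns weights $\Pi(w|x)\geq0$ to the words spelling $x$. Its \emph{mass} at $x$ is $\sum_w\Pi(w|x)$. Its \emph{usage} of the heavy letter $y$ is
\begin{align}
u_y(\Pi)=\sum_{x,w}\mu_x\Pi(w|x)\,|w|_y,
\end{align}
where $|w|_y$ counts the occurrences of $y$. We define $u_0(\Pi)$ in the same way, counting all light letters. The next lemma is an instance of the familiar duality between flows and metrics.

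\begin{lemma}\label{lem:plan}
For every $\epsilon\in(0,1)$ there is a plan with mass $1-\epsilon$ at every $x$, with $u_0<\infty$, and with $u_y\leq\nu_y$ for all $y\geq1$.
\end{lemma}
\begin{proof}
Take $\kappa$ from \eqref{eq:dual}. We first show that such a plan exists for the inputs $x\leq N$ alone, with $u_0\leq\kappa+1$. Suppose it does not.

For each $M$, consider the finitely supported plans of mass $1-\epsilon$ on these inputs that use only heavy letters $y\leq M$. The vectors in $\mathbb R^{M+1}$ that dominate $(u_0,\dots,u_M)$ for some such plan form a non-empty, convex, upward closed set. It does not contain $v=(\kappa+1,\nu_1,\dots,\nu_M)$. So there is a non-zero $c\geq0$ with $c\cdot u\geq c\cdot v$ on this set. A plan with light letters only shows that $c_0>0$, and we normalize $c_0=1$.

Let light letters cost $1$ and let $y\leq M$ cost $c_y$. The infimal cost $\Lambda_M(g)$ of a word with product $g$ is a length function with $\Lambda_M(g_y)\leq c_y$. Minimizing over plans gives
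\begin{align}
(1-\epsilon)\sum_{x\leq N}\mu_x\Lambda_M(g_x)\geq\kappa+1+\sum_{y\leq M}\nu_y\Lambda_M(g_y).\nonumber
\end{align}
Since $\Lambda_M(g)\leq|g|$, a subsequence converges pointwise to a length function $\Lambda$. By Fatou's lemma, $\Lambda$ obeys the same inequality with the sum over all $y$. So does the bounded length function $\min(\Lambda,\ell(N))$. This contradicts \eqref{eq:dual}.

Now let $N\to\infty$. For fixed $x$, the plans just found satisfy $\sum_w\Pi(w|x)|w|\leq(\kappa+1+n)/\mu_x$. The words containing a heavy letter above $M$ have weight at most $\sum_{y>M}\nu_y/\mu_x$. The measures $\Pi(\cdot|x)$ are therefore tight. A diagonal subsequence converges for every $x$ without loss of mass, and Fatou's lemma preserves the usage bounds.
\end{proof}

Next we combine these plans into one whose mass tends to one as $x\to\infty$, and which leaves a part of each $\nu_y$ unused. Let $\Pi_i$, $i\geq1$, be the plan for $\epsilon=2^{-i}$. We choose integers $3\leq B_0<B_1<\cdots$, put $t_j=2^{B_j}$, and call $[t_j,t_{j+1})$ \emph{zone} $j$. First take $B_0$ with $\sum_{y\geq t_0}\nu_y\leq1/4$. Given $B_{j-1}$, take $B_j$ so large that the following hold.
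\begin{enumerate}[({T}1)]
\item $B_{j-1}\sum_{i\leq j}\sum_{x\geq t_j}\sum_w\mu_x\Pi_i(w|x)|w|\leq2^{-j-2}$.
\item For $i\leq j$ and $x<t_{j-1}$, the words containing a heavy letter $y\geq t_j$ have weight at most $1/j$ under $\Pi_i(\cdot|x)$.
\item $\sum_{B_{j-1}\leq s<B_j}2^{s-1}\nu_{2^{s+1}}\lfloor s/B_{j-1}\rfloor\geq j+1$.
\end{enumerate}
Condition (T1) can be met because each plan has finite total usage. Condition (T2) concerns finitely many finite measures. For (T3), note that $2^{s+1}\nu_{2^{s+1}}\geq\sum_{\ell(y)=s+1}\nu_y$ and $\sum_y\nu_y\ell(y)=\infty$. Hence $\sum_ss\,2^s\nu_{2^{s+1}}=\infty$.

Define a plan $Q$ as follows. It vanishes for $x<t_3$. For $x$ in zone $j\geq3$, start from $\frac1{j+3}\sum_{i\leq j}\Pi_i(\cdot|x)$ and delete the words containing a heavy letter $y\geq t_{j+2}$. In the other words, replace each heavy letter $y<t_{j-1}$ by the reduced word of $g_y$, which has fewer than $B_{j-1}$ letters. By (T2), the remaining mass is at least
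\begin{align}
\theta_j:=\frac{j-2}{j+3}.
\end{align}
Scale it down to exactly $\theta_j$.

By (T1), the total usage of $Q$, light and heavy, is at most $1/4$. No heavy letter below $8$ occurs. A letter $y$ in zone $k$ is used only by inputs in zones $j$ with $|j-k|\leq1$. These involve only the plans $\Pi_1,\dots,\Pi_{k+1}$, with coefficients at most $1/(k+2)$. Hence
\begin{align}\label{eq:Q}
u_y(Q)\leq\frac{k+1}{k+2}\,\nu_y\quad\text{for $y$ in zone $k$}.
\end{align}

\subsection{The encoder}

The inputs that $Q$ misses will be stored and released in batches, using the part of $\nu$ left over in \eqref{eq:Q}. For $s\geq B_3$ define $k(s)\geq3$ by $B_{k(s)}\leq s<B_{k(s)+1}$, and put $N_s=\lfloor s/B_{k(s)}\rfloor\geq1$. By (T3) there are numbers $r_s>0$ with
\begin{align}\label{eq:rates}
r_s\leq\frac{2^{s-1}\nu_{2^{s+1}}}{k(s)+2},\qquad\sum_{s:\,k(s)=k}r_sN_s=\theta_k-\theta_{k-1}.
\end{align}
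As $\theta_2=0$ and $\theta_k\to1$, we have $\sum_sr_sN_s=1$.

The encoder works in rounds. Each round has a type $s$, drawn independently with probability proportional to $r_s$, and lasts $N_s$ steps. The memory consists of $s$ and a bit string $v$, which is empty at the start of the round. With $k=k(s)$, a step on input $x$ is as follows.
\begin{enumerate}
\item If $x<t_k$, append the $B_k$-bit expansion of $x$ to $v$ and write nothing.
\item If $x$ lies in a zone $j\geq k$, append $B_k$ zeros to $v$ and write a spelling of $x$ drawn from $Q(\cdot|x)/\theta_j$.
\item In the last step of the round, regard $v$ as an integer below $2^s$ and draw $u$ uniformly from $\{0,\dots,2^s-1\}$. Write in addition the four letters
\begin{align}
\star,\quad\star,\quad2^s+u,\quad2^s+(u\oplus v),
\end{align}
where $\oplus$ is bitwise addition. Then erase $v$ and draw the next type.
\end{enumerate}
The five special letters are $\star$ and the generators. The closing pair of heavy letters is a one-time pad, so each member is uniform on $[2^s,2^{s+1})$.

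\emph{Condition (E1).} The type $s$ and the extended string $v$ can be read from the closing pair if $w$ contains $\star$, and from the new memory otherwise. They give the old memory. If the last $B_k$ bits of $v$ are not all zero, they give $x$. Otherwise $x\geq t_3$ is determined by the product of its spelling.

\emph{Condition (E2) and the frequencies.} The memory chain is irreducible because all $\mu_x$ are positive. It is positive recurrent because the rounds have finite mean duration. In the stationary regime, each of the $N_s$ positions of a round of type $s$ has probability $r_s$. The memory is independent of the current input, so by \eqref{eq:rates} an input in zone $j\geq3$ is spelled with probability $\theta_j$. Spellings therefore occur with exactly the weights $Q$.

The closing pairs use a letter $y\in[2^s,2^{s+1})$, which lies in zone $k(s)$, with frequency
\begin{align}
2r_s2^{-s}\leq\frac{\nu_y}{k(s)+2}.
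\end{align}
Together with \eqref{eq:Q} this proves \eqref{eq:goal}. Summing over $y$ also gives $2\sum_sr_s\leq1/4$. The mean word length is thus at most $1/4+4\sum_sr_s\leq3/4<1$.

\emph{Condition (E3).} Suppose two runs as in (E3) differ in exactly one letter. Every word contains $\star$ zero or two times, so the stars are in the same places, and the rounds end at the same steps.

If the letter lies in a spelling, we have two spellings of the same input that agree elsewhere. By cancellation the two letters stand for the same element of $\Gamma$. This is impossible, since the generators and the $g_y$ with $y\geq8$ are pairwise distinct.

If the letter lies in a closing pair, the other member shows that the round has the same type in both runs. The inputs and the initial memory then give the same $v$. But $s$, $v$ and one member of the pair determine the other, again a contradiction.

The encoder is therefore $2$-admissible and satisfies \eqref{eq:goal}. This completes the proof of Theorem~\ref{thm:main}.

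\section{Two examples at infinite entropy}\label{app:examples}

Let $a_k=2^{k^2}$. We define three distributions on $\mathbb N$, each uniform on consecutive blocks.
\begin{itemize}
\item For $p$, block $k\geq1$ has $2^{2a_k}$ points and mass $2^{-k}$.
\item For $p'$, block $k\geq1$ has $2^{5a_k}$ points and mass $2^{-k}$.
\item For $p''$, block $k\geq2$ has $2^{5a_k}$ points and mass $2^{1-k}$.
\end{itemize}
Let $\rho,\rho',\rho''$ be the corresponding diagonal states. All have infinite entropy. On a block with $2^b$ points, the mean of $|\ell(x)-b|$ is bounded by an absolute constant. So, uniformly in $\varphi\in\Phi$, we have $L_\varphi(\rho)=\sum_k2^{-k}\varphi(2a_k)+O(1)$, and likewise for the other two states. Below we write $a=a_k$ and let $k\to\infty$. Note that $a_{k-1}=o(2^{-k}a)$.

\emph{Majorization does not suffice.} The distribution $p'$ arises by splitting each point of $p$ into equal parts, so $\rho$ majorizes $\rho'$. Let $\varphi(t)$ equal $t$ on $[0,2a]$, equal $4a-t$ on $[2a,3a]$, and equal $a$ afterwards. For a triangle $(t,b,c)$, the inequality $\varphi(t)\leq\varphi(b)+\varphi(c)$ follows from the Lipschitz property if $\min(b,c)\leq a$, and from $\varphi\leq2a$ otherwise. So $\varphi\in\Phi$, and
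\begin{align}
L_\varphi(\rho)&=(3+o(1))\,2^{-k}a,\nonumber\\
L_\varphi(\rho')&=(2+o(1))\,2^{-k}a .
\end{align}
Thus \eqref{eq:crit} fails and $\rho\not\to\rho'$.

\emph{Unitaries do more than permutations.} Every $\varphi\in\Phi$ has $\varphi(2a_k)\leq2\varphi(5a_k)$. Hence $L_\varphi(\rho)\leq L_\varphi(\rho'')+O(1)$, and $\rho\to\rho''$.

Suppose a permutation achieved $p\to p''$. Use the variables \eqref{eq:surprisals} with $p''$ as the target; the bound $\E\,\Sigma_-\leq1$ did not require finite entropy. Put $A=F+Z$. A joint probability is at most each of its marginals, so $A\geq G$ and $A\geq Z'$. Let $\zeta(t)=\min(t,4a-t)_+$. If $G>4a$, then $\zeta(A)=0$. Otherwise $G\leq5a_{k-1}+k$, and $\zeta(A)-\zeta(Z')\leq A-Z'\leq G+\Sigma_-$. As $Z$ and $Z'$ have the same law,
\begin{align}\label{eq:tent}
\E[\zeta(F+Z)-\zeta(Z)]\leq5a_{k-1}+k+1=o(2^{-k}a).
\end{align}
Now fix $b$ with $\Prob(Z>b)\leq1/4$. The difference $\zeta(F+Z)-\zeta(Z)$ is at least $\zeta(F)-2b$ if $Z\leq b$, and at least $-\min(F,2a)$ always. By independence of $F$ and $Z$, its mean is at least
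\begin{align}
\tfrac34\E\,\zeta(F)-\tfrac14\E\min(F,2a)-2b=\big(\tfrac12+o(1)\big)2^{-k}a .\nonumber
\end{align}
This contradicts \eqref{eq:tent}, so $p\not\to p''$.

\begin{thebibliography}{99}
\bibitem{Jonathan1999} D.~Jonathan and M.~B. Plenio, Phys. Rev. Lett. \textbf{83}, 3566 (1999).
\bibitem{Review} P.~Lipka-Bartosik, H.~Wilming, and N.~H.~Y. Ng, Rev. Mod. Phys. \textbf{96}, 025005 (2024).
\bibitem{Mueller2018} M.~P. M\"uller, Phys. Rev. X \textbf{8}, 041051 (2018).
\bibitem{Shiraishi2021} N.~Shiraishi and T.~Sagawa, Phys. Rev. Lett. \textbf{126}, 150502 (2021).
\bibitem{Boes2019} P.~Boes, J.~Eisert, R.~Gallego, M.~P. M\"uller, and H.~Wilming, Phys. Rev. Lett. \textbf{122}, 210402 (2019).
\bibitem{Wilming2021} H.~Wilming, ``Entropy and reversible catalysis,'' Phys. Rev. Lett. \textbf{127}, 260402 (2021), arXiv:2012.05573.
\bibitem{Wilming2022} H.~Wilming, ``Correlations in typicality and an affirmative solution to the exact catalytic entropy conjecture,'' Quantum \textbf{6}, 858 (2022), arXiv:2205.08915.
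\bibitem{Boes2022} P.~Boes, N.~H.~Y. Ng, and H.~Wilming, PRX Quantum \textbf{3}, 010325 (2022).
\bibitem{Lipka2024} P.~Lipka-Bartosik and K.~Korzekwa, ``Finite-size catalysis in quantum resource theories,'' arXiv:2405.08914.
\bibitem{Ao2026} J.~Ao, A.~Philip, and A.~Streltsov, ``Equivalence of correlated catalytic and marginal asymptotic transformations in quantum resource theories,'' arXiv:2611.06573.
\bibitem{Luo2021} M.~X. Luo and X.~Wang, ``Catalytic entropy principles,'' arXiv:2104.03452.
\bibitem{Corazza1999} P.~Corazza, ``Introduction to metric-preserving functions,'' Amer. Math. Monthly \textbf{106}, 309 (1999).
\bibitem{Chiribella2015} G.~Chiribella and C.~M. Scandolo, ``Entanglement and thermodynamics in general probabilistic theories,'' arXiv:1504.07045.
\bibitem{Esposito2009} M.~Esposito, U.~Harbola, and S.~Mukamel, Rev. Mod. Phys. \textbf{81}, 1665 (2009).
\bibitem{Duan2005} R.~Duan, Y.~Feng, X.~Li, and M.~Ying, Phys. Rev. A \textbf{71}, 042319 (2005).
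\bibitem{Loynes1962} R.~M. Loynes, Proc. Cambridge Philos. Soc. \textbf{58}, 497 (1962).
\bibitem{Cover2006} T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd ed. (Wiley, 2006), Chap.~5.
\bibitem{Araki1970} H.~Araki and E.~H. Lieb, Commun. Math. Phys. \textbf{18}, 160 (1970).
\bibitem{Alon1994} N.~Alon and A.~Orlitsky, IEEE Trans. Inf. Theory \textbf{40}, 1670 (1994).
\end{thebibliography}

\end{document}
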